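# Greedy Constraint Generation in High Dimensions: A Threshold for the Working Set Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint generation is a standard way to learn L1-regularized models, such as minimax risk classifiers (MRCs), from $n$ samples and $m\gg n$ features. Each iteration solves the problem on a working set of at most $W$ features, adds the $b$ most violated features, and removes others. This paper determines, up to polylogarithmic factors, how large $W$ must be for such methods to be efficient in the worst case. For $W$ up to $m/\mathrm{polylog}\,m$, we show that *every* removal policy can need $\exp(\tilde\Omega(\min\{n,\,nm/(bW)\}))$ iterations to reach constant accuracy. This holds even if the policy knows the whole instance and has unlimited computation. Conversely, $W=\tilde O(nm/b)$ allows $O(n)$ iterations. In particular, for $b\le n$ no policy is polynomial unless it can keep a $1/\mathrm{polylog}\,m$ fraction of all the features. We also show that the usual policy of removing slack features is exponential for every batch size, even if all the violated features are added.

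## 1 Introduction

Learning problems in areas such as genomics often have a few hundred samples and tens of thousands of features. L1-regularized support vector machines and MRCs [Mazuelas et al., 2020, 2023] then lead to linear programs (LPs) that are large but have sparse solutions. Constraint generation exploits this sparsity by solving a sequence of LPs over small working sets of features [Dedieu et al., 2022, Bondugula et al., 2023, 2025].

A method of this type must decide how many of the most violated features to add, and which features to remove. Without removal there are at most $m$ iterations, but the working set may grow to the full problem. Bondugula et al. [2023] add about as many features as there are samples and remove every slack feature. They observe convergence in 10 to 20 iterations, but give no bound on that number. Other implementations remove features by age [Marshall et al., 2026] or keep a pool of inactive ones. Classical results give conditions under which removal preserves convergence [Topkis, 1970, Eaves and Zangwill, 1971]. They do not say whether some policy keeps both the working set and the number of iterations small.

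The existing lower bounds do not settle this question. The exponential examples for Kelley's method use exponentially many constraints [Nesterov, 2004]. Those for the simplex method [Klee and Minty, 1972] and for Wolfe's method [De Loera et al., 2018, Disser and Mosis, 2026] concern one insertion per iteration and one fixed removal rule. Friedmann [2011] allows re-optimization over all the improving moves, for two-player games and again with a fixed removal rule. Memory lower bounds in oracle models [Marsden et al., 2022, Yu and Blanchard, 2026] cannot go beyond the roughly $n^2$ numbers stored by the ellipsoid method.

This paper gives a lower bound that covers all removal policies at once, and locates the working set size at which it stops holding. The main contributions are as follows.

- We construct training sets on which every greedy method needs $\exp(\tilde\Omega(\min\{n,nm/(bW)\}))$ iterations (Theorem 2). During those iterations the worst-case error probability is at least $0.3$, while its optimal value is at most $2/n$.
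- We show that the resulting threshold $W=\tilde\Theta(\min\{m,nm/b\})$ is tight, using the sampling argument of Clarkson [1995] (Theorem 3).
- We construct a training set with at most $2n$ features on which the algorithm of Bondugula et al. [2023] takes $2^{\Omega(n)}$ iterations for every batch size (Theorem 4).

The main proof forces the algorithm to play a pebble game. It builds on the time-space trade-offs for butterfly networks and stacked graphs of Savage and Swamy [1978] and Lengauer and Tarjan [1982]. Pebbling has similarly been used to study clause deletion in resolution [Ben-Sasson and Nordström, 2011]. The new ingredients are an LP that enforces the game for every working set, and a counting argument that charges for the memory used in all the layers at the same time. The second ingredient gives the factor $n$ in the threshold.

**Notations:** We write $[a]=\{1,\dots,a\}$; bold letters represent vectors; $\mathbf e_i$ is the $i$-th standard basis vector; $\succeq$ is the component-wise order; $\oplus$ is addition modulo 2; $(\cdot)_+$ is the positive part; $\log$ is the base-2 logarithm; and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log m$.

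## 2 Preliminaries

This section describes the learning problem and the class of algorithms considered.

### 2.1 Problem formulation

There are $n$ training samples with labels in $\{1,2\}$, and $\mathcal X$ is the set of training instances. A map $\Psi:\mathcal X\to\mathbb R^{m/2}$ defines the feature mapping $\Phi(x,y)=\mathbf e_y\otimes\Psi(x)$, whose $m$ components are called *features*. Thus each component of $\Psi$ gives one feature for label 1 and one for label 2. The mean vector $\boldsymbol\tau$ is the sample mean of $\Phi$. The confidence vector is $\boldsymbol\lambda=\mathbf s/\sqrt n$, where $\mathbf s$ contains the sample standard deviations (with divisor $n-1$).

The *violation* of feature $j$ by a distribution $\mathrm p$ on $\mathcal X\times\{1,2\}$ is
$$v_j(\mathrm p)=|\mathbb E_{\mathrm p}\{\Phi_j\}-\tau_j|-\lambda_j .$$
The feature is *violated*, *tight*, or *slack* if $v_j(\mathrm p)$ is positive, zero, or negative. The worst-case error probability of the 0-1 MRC that uses the features $\mathcal J\subseteq[m]$ is
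$$\mathcal D_{\mathcal J}:\qquad \mathrm R_{\mathcal J}=\max_{\mathrm p}\ \sum_{x\in\mathcal X}\min\{\mathrm p(x,1),\mathrm p(x,2)\}\quad\text{s.t.}\quad v_j(\mathrm p)\le0,\ \ j\in\mathcal J .$$
This is the dual LP of Bondugula et al. [2023] after the substitution $\mathrm p(x,y)=\alpha_{x,\{y\}}+\alpha_{x,\{1,2\}}/2$, which preserves the optimal value and all the violations. The goal of learning is to reach $\mathrm R^*=\mathrm R_{[m]}$.

### 2.2 Greedy constraint generation

**Algorithm 1** (batch size $b$, capacity $W$). Start with a set $\mathcal I_1$ of at most $W$ features. For $k=1,2,\dots$:

1. Choose $\mathcal J_k\subseteq\mathcal I_k$ and a solution $\mathrm p^k$ of $\mathcal D_{\mathcal J_k}$. Set $\mathrm R^k=\mathrm R_{\mathcal J_k}$.
2. Let $\mathcal A_k$ be the $b$ features with the largest $v_j(\mathrm p^k)$.
3. Choose $\mathcal I_{k+1}\subseteq\mathcal I_k\cup\mathcal A_k$ with $|\mathcal I_{k+1}|\le W$.

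A *policy* makes all these choices, including ties and the choice among optimal solutions. It may use the history, randomness, and full knowledge of the data. Algorithm 1 therefore includes removal by slack or by age, pools of inactive features, violation thresholds, and adaptive batch sizes up to $b$.

We refer to the method of Bondugula et al. [2023] as MRC-CG. It takes $\mathcal J_k=\mathcal I_k$ and $b=n_{\max}$. It keeps the tight features of $\mathcal I_k$ and the features of $\mathcal A_k$ whose violation exceeds a threshold $\epsilon\ge0$.

## 3 Limits of greedy learning of MRCs in high dimensions

This section first shows that MRC learning can reproduce constraint generation on a given LP. It then describes a hard LP and analyzes all the policies on it.

### 3.1 MRC formulation of an LP

Let $f_1,f_2,\dots$ be finitely many affine functions on $\mathbb R^N$ such that the constraints $f_r(\mathbf z)\ge0$ have a common solution $\mathbf z\succeq\mathbf 0$. For a set $\mathcal C$ of these constraints, let $\mathbf z(\mathcal C)$ be the lexicographically smallest $\mathbf z\succeq\mathbf 0$ that satisfies them.

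**Theorem 1.** *Let $n\ge\max\{14,N+3\}$ and $U>0$. There is a training set with $n$ samples in which $\Psi$ takes values in $[-1,1]$ and has one component for each $f_r$ and two more. The corresponding label-2 features are called the constraint features, the objective feature, and the target feature.*

*If $\mathcal J$ contains the target, then $\mathrm R_{\mathcal J}\le2/n$. Otherwise, let $\mathcal C$ be the set of constraints whose features are in $\mathcal J$, and suppose that $\|\mathbf z(\mathcal C)\|_1\le U$. Then $\mathrm R_{\mathcal J}\ge0.3$, and every solution $\mathrm p$ of $\mathcal D_{\mathcal J}$ satisfies the following.*

*(a) If $\mathcal J$ contains the objective feature, that feature is tight. In addition, there is $\kappa>0$ such that each constraint feature $r$ has violation $-\kappa f_r(\mathbf z(\mathcal C))$ and the target has violation less than $\kappa$.*

*(b) If $\mathcal J$ does not contain the objective feature, its violation is strictly larger than those of the target and of all the constraint features.*

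*Proof.* By adding unused variables we may assume $N=n-3$. Let $\mathbf z^0=\mathbf 0$ and $\mathbf z^i=U\mathbf e_i$ for $i\in[N]$. Take $\gamma\in(0,0.1]$ such that $\gamma|f_r(\mathbf z^i)|\le0.1$ for all $r$ and $i$.

For $\mathbf c=(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$ with $\varepsilon>0$ small, each $\mathbf z(\mathcal C)$ is the unique minimizer of $\mathbf c^{\mathrm T}\mathbf z$ over $\mathbf z\succeq\mathbf 0$ subject to $\mathcal C$. By LP duality there are multipliers $y_r\ge0$, depending on $\mathcal C$, with
$$\mathbf c^{\mathrm T}\mathbf z\ge\mathbf c^{\mathrm T}\mathbf z(\mathcal C)+\sum_{r\in\mathcal C}y_rf_r(\mathbf z)\qquad\text{for all }\mathbf z\succeq\mathbf 0.\tag{1}$$
Scale $\mathbf c$ down so that $\sum_ry_r\le\gamma/6$ for all $\mathcal C$, and $\mathbf c^{\mathrm T}\mathbf z^i\le0.1$ for all $i$.

The samples are $x_0,\dots,x_N,x_\circ$ with label 1 and $x_*$ with label 2. The components of $\Psi$ are given below. At the end we divide all of them by $20n$, which divides all the violations by the same number.

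| Component | $x_i$ | $x_*$ | $x_\circ$ |
|---|---|---|---|
| constraint $r$ | $\gamma f_r(\mathbf z^i)$ | $n/2$ | $10n$ |
| objective | $6(1+\mathbf c^{\mathrm T}\mathbf z^i)$ | $n$ | $20n$ |
| target | $\gamma/2$ | $\gamma/2$ | $10n$ |

Only one sample has label 2. Hence the label-2 feature of a component $\psi$ has $\tau=\lambda=\psi(x_*)/n$, and it imposes
$$0\le\sum_x\mathrm p(x,2)\psi(x)\le2\psi(x_*)/n .$$
For the target this implies $\sum_x\mathrm p(x,2)\le2/n$, which proves the first claim.

Given $\mathrm p$, write
$$P=\sum_{i=0}^N\mathrm p(x_i,2),\qquad \xi=\mathrm p(x_*,2),\qquad \zeta=\mathrm p(x_\circ,2),\qquad \sigma=\tfrac n2\xi+10n\zeta .$$
Let $\mathbf z$ be a point in the convex hull of the $\mathbf z^i$ with $P\mathbf z=\sum_i\mathrm p(x_i,2)\mathbf z^i$. The constraint features and the objective feature impose, respectively,
$$0\le P\gamma f_r(\mathbf z)+\sigma\le1,\qquad\qquad 3P(1+\mathbf c^{\mathrm T}\mathbf z)+\sigma\le1.\tag{2}$$
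The value of $\mathrm p$ in $\mathcal D_{\mathcal J}$ is at most $P+\xi+\zeta\le P+2\sigma/n$.

We next exhibit feasible points. For any $P\le0.4$, choose $\mathrm p(x_i,1)=\mathrm p(x_i,2)$ so that $\mathbf z=\mathbf z(\mathcal C)$. Set $\mathrm p(x_\circ,1)=1/n$ and add the remaining mass to $\mathrm p(x_0,1)$. This distribution has $\sigma=0$, has value $P$, and satisfies the constraint features in $\mathcal J$.

It also satisfies every label-1 feature. Indeed, after halving the objective component, every component has $|\psi(x_i)|\le3.3$ and $\psi(x_\circ)=10n$. Its label-1 feature therefore deviates from $\tau$ by at most $6.6$, while $\tau\le14$ and $\lambda\ge(10n-14)/n\ge9$.

(a) Let $P_0=1/(3+3\mathbf c^{\mathrm T}\mathbf z(\mathcal C))\in[0.3,1/3]$. The point above with $P=P_0$ is feasible. For any feasible $\mathrm p$, (1) and (2) give $3P\mathbf c^{\mathrm T}\mathbf z\ge3P\mathbf c^{\mathrm T}\mathbf z(\mathcal C)-\sigma/2$, and hence $P\le P_0(1-\sigma/2)$. So the value of $\mathrm p$ is at most $P_0-\sigma(0.15-2/n)$.

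Every solution therefore has $\sigma=0$ and $P=P_0$. By (2), $\mathbf z$ then satisfies $\mathcal C$ and $\mathbf c^{\mathrm T}\mathbf z\le\mathbf c^{\mathrm T}\mathbf z(\mathcal C)$, so that $\mathbf z=\mathbf z(\mathcal C)$. The claims follow with $\mathrm R_{\mathcal J}=P_0$ and $\kappa=P_0\gamma/(20n)$.

(b) The point above with $P=0.4$ is feasible, so every solution has $P+\xi+\zeta\ge0.4$. Then $\Delta=3P+\sigma-1$ satisfies $\Delta\ge0.2+5n\zeta$. Before the final scaling, the objective feature has violation at least $2\Delta$. A constraint feature has violation at most $\max\{0.1P,\,0.1P+\sigma-1\}\le\Delta$. The target has violation at most $0.05+10n\zeta<2\Delta$. ∎

Components of $\Psi$ can be repeated without affecting Theorem 1. By Cramer's rule, if the coefficients of the $f_r$ and the number $U$ have $\mathrm{poly}(n)$ bits, the feature values can also be taken with $\mathrm{poly}(n)$ bits.

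### 3.2 A hard LP

Fix positive integers $q$, $L$, and $t\le b$. The LP has $D=qL$ *levels*, grouped into $L$ consecutive *blocks* of $q$ levels. Level $i$ has position $\pi(i)\in[q]$ in its block. The variables are ordered by level, and those of level $i$ are, in order,
$$z_{i,1},\dots,z_{i,2t-1},\ u_i,\ g_i,\ w_i .$$

A *register* with $q$ components passes through the levels. It starts as $\boldsymbol\rho_0=\mathbf 0$, and $\boldsymbol\rho_i$ is $\boldsymbol\rho_{i-1}$ with component $\pi(i)$ replaced by the variable $w_i$. For a *key* $\boldsymbol\omega\in\{0,1\}^q$, define the affine function
$$\delta(\boldsymbol\rho,\boldsymbol\omega)=\sum_{h:\,\omega_h=0}\rho_h+\sum_{h:\,\omega_h=1}(1-\rho_h).$$
It equals the Hamming distance when $\boldsymbol\rho$ is binary.

A pair $(i,\boldsymbol\omega)$ is called a *node*. Each node has $2t-1$ *vote constraints*
$$z_{i,j}\ge1-2\delta(\boldsymbol\rho_{i-1},\boldsymbol\omega),\qquad j\in[2t-1].\tag{3}$$
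Each level has four *gate constraints*
$$u_i\ge t-1-\sum_jz_{i,j},\qquad g_i\ge t-\sum_jz_{i,j}-u_i,\qquad w_i\ge\pm\big(g_i-(\boldsymbol\rho_{i-1})_{\pi(i)}\big).\tag{4}$$
The function $f_r$ of a constraint is its left side minus its right side, multiplied by a weight. The weight is $i$ for a vote constraint of level $i$, and $2qtD+1$ for a gate constraint.

Each constraint bounds one variable from below in terms of earlier variables. So $\mathbf z(\mathcal C)$ is obtained by setting each variable in turn to the maximum of $0$ and its lower bounds in $\mathcal C$. For every $\mathcal C$ the result is integral, $u_i,g_i,w_i\le t$, and the right side of (3) is at most $2qt$. Theorem 1 therefore applies to all the sets $\mathcal C$ with $U=2qtN$, where $N=(2t+2)D\le4tD$.

In the resulting training set we use $\lceil b/t\rceil$ copies of each vote constraint, $b$ copies of each gate constraint, $b$ copies of the objective, and one target. This gives at most $4D2^qb+6Db\le8D2^qb$ components of $\Psi$. Hence the construction fits in $n$ samples and an even number $m$ of features if
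$$t\le b,\qquad 4tqL\le n-3,\qquad 16\,qL\,2^q\,b\le m.\tag{5}$$
The remaining components are filled with the trivial constraint $1\ge0$.

### 3.3 Greedy feature selection on the hard LP

A set of features *holds* a node if it contains copies of at least $t$ of the $2t-1$ vote constraints of that node.

**Lemma 1.** *Suppose that $\mathcal I_k$ does not contain the target. Then either $\mathcal A_k$ contains neither the target nor any vote feature, or there are $i_k\in\{0,\dots,D\}$ and a key $\boldsymbol\omega_k$ with the following properties.*

*(P1) $\mathcal I_k$ holds $(i,\boldsymbol\omega_k)$ for all $i>i_k$. If $i_k=0$, then $\boldsymbol\omega_k=\mathbf 0$.*

*(P2) If $i_k\ge1$, then $\mathcal A_k$ does not contain the target. In addition, the only node that can be held by $\mathcal I_{k+1}$ but not by $\mathcal I_k$ is $(i_k,\boldsymbol\omega_k\oplus\mathbf e_{\pi(i_k)})$.*

*Proof.* If $\mathcal J_k$ contains no copy of the objective feature, its $b$ copies give the first alternative by Theorem 1(b). Otherwise Theorem 1(a) applies. Let $\mathcal C$ be the set of constraints in $\mathcal J_k$.

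If $\mathbf z(\mathcal C)$ violates a gate constraint, it does so by at least 1. The $b$ copies of that constraint then have violation at least $\kappa(2qtD+1)$. This exceeds the violation of the target and of every vote feature, so the first alternative holds again.

Suppose that no gate constraint is violated. Then $u_i$, $g_i$, and $w_i$ equal the maximum of $0$ and *all* their lower bounds in (4). Assume inductively that $\boldsymbol\rho_{i-1}$ is binary. The constraints (3) with $\boldsymbol\omega\ne\boldsymbol\rho_{i-1}$ are slack. For $\boldsymbol\omega=\boldsymbol\rho_{i-1}$, we have $z_{i,j}=1$ if the $j$-th constraint is in $\mathcal C$. Otherwise $z_{i,j}=0$, and the copies of that constraint have violation $\kappa i$.

If $\mathcal J_k$ holds $(i,\boldsymbol\rho_{i-1})$, then (4) gives $g_i=0$ and $\boldsymbol\rho_i=\boldsymbol\rho_{i-1}$. If not, it gives $g_i=1$ and $\boldsymbol\rho_i=\boldsymbol\rho_{i-1}\oplus\mathbf e_{\pi(i)}$.

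Let $i_k$ be the last level with $g_i=1$, or $0$ if there is none, and let $\boldsymbol\omega_k=\boldsymbol\rho_D$. This gives (P1). If $i_k\ge1$, at least $t$ vote constraints of level $i_k$ are violated, so at least $b$ features have violation $\kappa i_k$. Hence $\mathcal A_k$ excludes the target, and its vote features are violated ones of levels $i\ge i_k$. These belong to $(i_k,\boldsymbol\omega_k\oplus\mathbf e_{\pi(i_k)})$ or to nodes that are already held. ∎

In the first alternative we set $i_k=\infty$, and no new node becomes held. Suppose from now on that $\mathcal I_1$ does not contain the target, and let $k^*$ be the first iteration with $i_k=0$. By Lemma 1 the target is not selected before iteration $k^*$, so that
$$\mathrm R^k\ge0.3\qquad\text{for all }k\le k^*.\tag{6}$$
It remains to bound $k^*$ from below, and we may assume that it is finite.

### 3.4 Cost of regenerating removed features

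Fix positive integers $S$, $K$, and $G\ge2$ such that
$$2^q\ge2KGS,\qquad 2^{G-1}\ge L,\qquad tSL\ge4W.\tag{7}$$
A block is *light* at iteration $k$ if $\mathcal I_k$ holds at most $S$ of its nodes, and *heavy* otherwise. At every iteration at most $W/(tS)\le L/4$ blocks are heavy.

For an interval of iterations $T\subseteq[k^*]$ and $\ell\in[L+1]$, define
$$Z_\ell(T)=\{\boldsymbol\omega_k:\ k\in T,\ i_k\le(\ell-1)q\}.$$
These sets increase with $T$ and with $\ell$. For $\boldsymbol\eta\in\{0,1\}^q$, let $\boldsymbol\eta_{<h}$ be $\boldsymbol\eta$ with components $h,\dots,q$ set to zero. The *route* $(\boldsymbol\omega,\boldsymbol\eta)$ in block $\ell$ consists of the nodes
$$\big((\ell-1)q+h,\ \boldsymbol\omega\oplus\boldsymbol\eta_{<h}\big)\qquad\text{with }\eta_h=1 .$$

**Lemma 2.** *Let $T$ start at iteration $k_0$, and let $\ell\le L$.*

*(a) If $\boldsymbol\omega\in Z_\ell(T)$ and $\mathcal I_{k_0}$ holds no node of the route $(\boldsymbol\omega,\boldsymbol\eta)$ in block $\ell$, then $\boldsymbol\omega\oplus\boldsymbol\eta\in Z_{\ell+1}(T)$.*

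*(b) If $|Z_\ell(T)|\ge S$ and block $\ell$ is light at $k_0$, then $|Z_{\ell+1}(T)|\ge2^{q-1}$.*

*Proof.* (a) We show for $h=1,\dots,q+1$ that some $k\in T$ has $\boldsymbol\omega_k=\boldsymbol\omega\oplus\boldsymbol\eta_{<h}$ and $i_k<(\ell-1)q+h$. The case $h=1$ is the hypothesis, and the case $h=q+1$ is the claim.

Suppose that $k$ works for $h$. If $\eta_h=0$, it also works for $h+1$. If $\eta_h=1$, then by (P1) $\mathcal I_k$ holds the node $((\ell-1)q+h,\boldsymbol\omega\oplus\boldsymbol\eta_{<h})$, while $\mathcal I_{k_0}$ does not. So this node is acquired at some iteration $k'$ with $k_0\le k'<k$. By (P2), $i_{k'}=(\ell-1)q+h$ and $\boldsymbol\omega_{k'}=\boldsymbol\omega\oplus\boldsymbol\eta_{<h+1}$. Hence $k'$ works for $h+1$.

(b) Choose $\boldsymbol\omega\in Z_\ell(T)$ and $\boldsymbol\eta$ independently and uniformly. A given node lies on the route with probability at most $1/(2|Z_\ell(T)|)$. So with probability at least $1/2$ the route avoids all the nodes held at $k_0$. Since $\boldsymbol\omega\oplus\boldsymbol\eta$ is uniform, the claim follows from (a). ∎

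An interval is an *$\ell$-run* if it is a concatenation of $G$ intervals $T_1,\dots,T_G$ with $|Z_\ell(T_j)|\ge S$ for all $j$. Each iteration contributes at most one key, and $2^{q-1}\ge KGS$. Cutting an interval each time $S$ new keys have appeared therefore gives
$$|Z_\ell(T)|\ge2^{q-1}\quad\Longrightarrow\quad T\text{ contains }K\text{ disjoint }\ell\text{-runs}.\tag{8}$$

Thus a light block multiplies the number of runs by $K$. A policy could try to avoid this by moving its memory to the blocks it is about to use. The next lemma limits what can be gained in that way.

**Lemma 3.** *Let $\ell\in[L+1]$, and let $h$ be an integer with $0\le h<2^{G-1}$. Suppose that at each iteration of an $\ell$-run at most $h$ of the blocks $\ell,\dots,L$ are heavy. Then the run has length at least $K^{(L+1-\ell)/2-h}$.*

*Proof.* We use downward induction on $\ell$. The claim is trivial if $L+1-\ell\le2h$, which includes the case $\ell=L+1$. Otherwise, let $k_j$ be the first iteration of $T_j$. Let $r_j$ be the least $r\ge0$ such that block $\ell+r$ is light at some iteration in $[k_1,k_j]$. There are more than $h$ blocks among $\ell,\dots,L$, so
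$$h\ge r_1\ge r_2\ge\dots\ge r_G\ge0 .$$
Since $r_1+1\le2^{G-1}$, some $j<G$ satisfies
$$r_j+1\le2(r_{j+1}+1).\tag{9}$$

Take $k_0\in[k_1,k_j]$ at which block $\ell+r_j$ is light, and let $T'=[k_0,k_{j+1}-1]$. This interval contains $T_j$, so $|Z_{\ell+r_j}(T')|\ge S$. By Lemma 2(b) and (8), $T'$ contains $K$ disjoint $(\ell+r_j+1)$-runs.

By the definition of $r_{j+1}$, the blocks $\ell,\dots,\ell+r_{j+1}-1$ are heavy throughout $T'$. Hence at most $h-r_{j+1}$ of the blocks $\ell+r_j+1,\dots,L$ are heavy at any iteration of $T'$. By induction and (9), the length of $T'$ is at least
$$K\cdot K^{(L-\ell-r_j)/2-h+r_{j+1}}\ \ge\ K^{(L+1-\ell)/2-h}.\qquad∎$$

### 3.5 Theoretical analysis of all removal policies

**Theorem 2.** *Let $n\ge14$, let $m$ be even, let $b\in[m]$, and let $n\le W\le m/(2^{11}\log^2m)$. Define*
$$L_0=\left\lfloor\min\left\{\frac{n}{8\log m},\ \frac{nm}{2^{15}\,bW\log^3m}\right\}\right\rfloor .$$
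*There is a training set with $n$ samples, $m$ features in $[-1,1]$, and $\mathrm R^*\le2/n$ for which the following holds. Let $\mathcal I_1$ be empty, or random and containing each feature with probability at most $W/m$. Then, with probability at least $0.95$ over $\mathcal I_1$, every execution of Algorithm 1 satisfies*
$$\mathrm R^k\ge0.3\qquad\text{for all }k<2^{L_0/4}.$$
*If in addition $(nbW)^2\le m\le2^{n/8}$ and $n$ is large enough, the same holds with $2^{n/256}$ in place of $2^{L_0/4}$.*

*Proof.* We first show that, under (5) and (7), $k^*\ge K^{L/4}$ with probability at least $0.95$.

A node has at most $4b$ vote features. By Markov's inequality, $\mathcal I_1$ holds it with probability at most
$$\frac{4bW}{tm}\le\frac{bSL}{m}\le\frac{S}{16q2^q}\le\frac1{64q}.$$
A route has $q/2$ nodes on average. So the expected fraction of the routes $(\mathbf 0,\boldsymbol\eta)$ in block 1 that meet a held node is at most $1/128$. This fraction exceeds $1/2$ with probability at most $1/64$. The target is in $\mathcal I_1$ with probability at most $W/m\le bW/(tm)\le1/256$. Assume that neither event occurs.

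By (P1), $\mathbf 0\in Z_1([k^*])$. Lemma 2(a) then gives $|Z_2([k^*])|\ge2^{q-1}$. By (8) and Lemma 3 with $h=\lfloor L/4\rfloor$,
$$k^*\ge K\cdot K^{(L-1)/2-L/4}\ge K^{L/4}.$$

We now choose the parameters. We may assume $L_0\ge1$. Write $\Lambda=\log m$ and $Q=m/(256\Lambda^2b)$, and take
$$G=\lceil\Lambda\rceil+1,\qquad K=2,\qquad t=\Big\lceil\frac{8W}Q\Big\rceil,\qquad L=\Big\lfloor\frac n{8t\Lambda}\Big\rfloor,\qquad S=\Big\lfloor\frac QL\Big\rfloor .$$
Let $2^q$ be the least power of two that is at least $4GS$.

Since $t\le\max\{1,16W/Q\}$, we have $L\ge L_0$. Since $W\ge n$, we have $L\le Q$, and so $Q/2\le SL\le Q$. This gives (7). Next, $2^q\le16\Lambda S\le m$, so $q\le\Lambda$. The upper bound on $W$ gives $t\le b$. Moreover, $4tqL\le n/2$ and $16qL2^qb\le256\Lambda^2Qb=m$. So (5) holds, and the first claim follows from (6).

For the second claim, keep $G$ and take $t=1$, $S=4W$, and $L=\lfloor n/(8\Lambda)\rfloor\ge n/(16\Lambda)$. Let $2^q$ be the largest power of two that is at most $m/(16nb)$, and let $K=\lfloor2^q/(2GS)\rfloor$. Then (5) and (7) hold. For large $n$ we have $K\ge\lfloor\sqrt m/(512\Lambda)\rfloor\ge m^{1/4}$, and hence $K^{L/4}\ge2^{n/256}$. ∎

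Theorem 2 shows that the number of iterations is exponential in $nm/(bW)$, up to logarithmic factors, until this ratio reaches $n$. For $n\ge\log^3m$ the bound is already $m^{\Omega(\log m)}$ at
$$W=\frac{\min\{m,\ nm/b\}}{\log^5m},\tag{10}$$
provided that this capacity is at least $n$. The bound does not depend on how the LP solver breaks ties. Since $\mathcal D_{[m]}$ is an LP with $O(n)$ variables and $O(m)$ constraints, it is also a lower bound for greedy cutting-plane and column generation methods on general LPs.

Repeated features are not essential. About half of the variables are unused, and if they are placed first in the lexicographic order they vanish at every $\mathbf z(\mathcal C)$. Adding different linear terms in those variables makes the copies of a constraint distinct and leaves the proof unchanged.

## 4 Results for specific policies

This section shows that the capacity (10) is optimal up to logarithmic factors, and that increasing the batch size does not make MRC-CG polynomial.

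**The capacity $W$:** Let $\mathcal J^*$ be a smallest set of features with $\mathrm R_{\mathcal J^*}=\mathrm R^*$. The distributions with value above $\mathrm R^*$ form a convex set of dimension less than $2n$, so Helly's theorem gives $|\mathcal J^*|\le2n$. The next result applies the argument of Clarkson [1995] to Algorithm 1.

**Theorem 3.** *For $\beta\in(0,1)$, let $\mathcal I_1$ consist of*
$$r=\left\lceil\frac mb\Big(2n\ln(2m+1)+\ln\frac1\beta\Big)\right\rceil$$
*features drawn independently and uniformly. Consider any policy that takes $\mathcal J_k=\mathcal I_k$ and keeps both $\mathcal I_1$ and all the selected features of $\mathcal J^*$. With probability at least $1-\beta$, it reaches $\mathrm R^k=\mathrm R^*$ for some $k\le|\mathcal J^*|+1$.*

*Proof.* The set of features violated by $\mathrm p$ is determined by which of $2m$ half-spaces in $\mathbb R^{2n}$ contain $\mathrm p$. So there are at most $(2m+1)^{2n}$ such sets. One with more than $b$ elements avoids $\mathcal I_1$ with probability at most $e^{-rb/m}$. Hence, with probability at least $1-\beta$, every $\mathrm p^k$ violates at most $b$ features, and all of them are selected.

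If $\mathrm R^k>\mathrm R^*$, then $\mathrm p^k$ is infeasible for $\mathcal D_{\mathcal J^*}$, so a new feature of $\mathcal J^*$ is selected. This can happen at most $|\mathcal J^*|$ times. ∎

A policy that knows $\mathcal J^*$ needs capacity $r+2n=\tilde O(nm/b)$. For $b\le\sqrt m$ no such knowledge is needed, since removing nothing uses capacity $r+2nb\le2r$. Capacity $m$ is trivially sufficient. Together with (10), this places the threshold for polynomially many iterations at
$$W=\tilde\Theta\big(\min\{m,\ nm/b\}\big).$$

**The hyperparameter $n_{\max}$:** Theorem 2 gives no bound when the batch includes every violated feature. Bondugula et al. [2023] suggest that one iteration then suffices. The next result shows that MRC-CG remains exponential in that case. Its proof delays each digit of a counter by alternating between two constraints, in the spirit of the deceleration lanes of Friedmann [2011].

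**Theorem 4.** *For every $n\ge14$ there is a training set with $n$ samples and at most $2n$ features in $[-1,1]$, together with an initial set of one feature, with the following property. For every $n_{\max}\ge1$, MRC-CG has $\mathrm R^k>\mathrm R^*$ and largest violation $\Omega(n^{-2})$ at all the iterations $k<2^{\lfloor n/4\rfloor}$.*

*Proof.* Let $L=\lfloor n/4\rfloor-1$ and $\theta=1+1/L$. We use $4L+1\le n-3$ variables, in the order
$$a_1,a_1',\dots,a_L,a_L',\ a_{L+1},\ e_L^+,e_L^-,\dots,e_1^+,e_1^- .$$
Define the affine functions $e_j=e_j^+-e_j^-$ and $s_j=4\sum_{i<j}(a_i-a_i')$. Define the *clocks* by $\chi_L=\theta(2a_{L+1}-1)$ and
$$\chi_{j-1}=\chi_j-\frac{2\theta}{1+\theta}\big(e_j^++e_j^--\theta a_j\big)+2\theta(a_j-a_j').\tag{11}$$
Level $j\le L$ has the three constraints
$$H_j^\pm:\ \ a_j+s_j-1\pm(e_j-\chi_j)\ge0,\qquad\qquad E_j:\ \ 2(a_j'-2a_j+1)\ge0 .$$
Level $L+1$ has the single constraint $E_{L+1}:\ 2(a_{L+1}+s_{L+1}-1)\ge0$. The constraints of level $j$ have weight $\theta^j$. We apply Theorem 1 with $U=3n$, omit the target, and start from the objective feature. That feature is always tight, so it is never removed.

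The point $\mathbf z(\mathcal C)$ is computed in two sweeps. First, for $j=1,\dots,L$, we have $a_j=(1-s_j)_+$ if both $H_j^\pm$ are in $\mathcal C$, and $a_j'=(2a_j-1)_+$ if $E_j\in\mathcal C$. Likewise, $a_{L+1}=(1-s_{L+1})_+$ if $E_{L+1}\in\mathcal C$. In all the other cases these variables are zero. Second, for $j=L,\dots,1$, the clock $\chi_j$ is already determined, $e_j$ is the feasible value closest to zero, and $e_j^++e_j^-=|e_j|$.

Call a level *waiting*, *armed*, *fired*, or *done* if its tight constraints in the working set are, respectively, none, $H_j^+$ alone, exactly $H_j^\pm$, or all of them. We show by induction that, until all the levels are done, the algorithm is in one of the four situations below. In each of them the levels before the *active* level $j$ are waiting or done.

| Situation | Level $j$ | Later levels | $\chi_{j-1}$ | Violated at level $j$ | Effect of adding it |
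|---|---|---|---|---|---|
| 1 | waiting, $j=L+1$ | none | $-\theta$ | $E_{L+1}$, by $2$ | $j$ is done |
| 2 | waiting, $j\le L$ | done | $+\theta$ | $H_j^+$, by $1+\theta$ | $j$ is armed |
| 3 | armed | done | $-\theta$ | $H_j^-$, by $2$ | $j$ is fired, later levels wait |
| 4 | fired | waiting | $+\theta$ | $E_j$, by $2$ | $j$ is done |

The entries of the table follow from these observations.

- A waiting level $i\le L$ has $a_i=a_i'=e_i=0$. A done level with $s_i=0$ has $a_i=a_i'=1$ and $e_i=\chi_i=\pm\theta$, and its constraints stay tight. In both cases (11) gives $\chi_{i-1}=\chi_i$.
- In situations 2 and 3 we have $\chi_j=\chi_L=\theta$. An armed level has $a_j=0$ and $e_j=1+\theta$, so $\chi_{j-1}=-\theta$.
- Adding $H_j^-$ to an armed level gives $a_j=1$ and $a_j'=0$. Then $s_i=4$ for all $i>j$. The variables of the later levels become zero, and all their constraints become slack and are removed. Hence $e_j=\chi_j=-\theta$ and $\chi_{j-1}=\theta$.

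The only other violated constraints belong to waiting levels $i<j$. Such a level has $\chi_i=\chi_{j-1}$, so one of $H_i^\pm$ is violated by $1+\theta$ and the other has slack $\theta-1>0$. Since $2\theta^j>(1+\theta)\theta^{j-1}$, the constraint in the table is the most violated constraint feature.

If an iteration selects no constraint feature, the situation does not change. Otherwise it selects the constraint in the table, and at most one constraint of each waiting level $i<j$. Adding the constraint in the table reverses the sign of $\chi_{j-1}$. The other selected constraints are therefore slack at $e_i=0$, so they have no effect and are removed. This completes the induction.

The situations follow the cycle $1,2,3,4$. The done levels thus form a binary counter with $L+1$ digits that starts at zero and passes through every value. So some constraint is violated at each iteration $k<2^{L+1}$.

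At such an iteration $\mathbf c^{\mathrm T}\mathbf z(\mathcal C)$ is strictly below its final value, and the formula for $P_0$ in the proof of Theorem 1 gives $\mathrm R^k>\mathrm R^*$. All the variables stay at most 3 and all the coefficients are $O(1)$. Hence we can take $\gamma=\Omega(1/n)$, which gives $\kappa=\Omega(n^{-2})$. ∎

On this training set, MRC-CG without removal finishes in at most $2n$ iterations. The exponential behavior is caused by the removal of slack features.

**Comparison with random selection:** The reweighting algorithm of Clarkson [1995] solves an LP with $N$ variables and $m$ constraints in $O(N\log m)$ expected iterations, each on $O(N^2)$ sampled constraints. It uses only whether each constraint is violated, and not by how much. For MRCs this gives $O(n\log m)$ iterations with $O(n^2)$ features. With the same capacity, $b\le W$, and $m=2n^4$, Theorem 2 gives $2^{\Omega(n/\log^3n)}$ iterations for every greedy method. The obstacle is therefore the selection of the most violated features.

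## 5 Conclusion

This paper characterized the working set size that greedy constraint generation needs in the worst case. The threshold is $\min\{m,nm/b\}$ up to polylogarithmic factors. Above it, a random initial set allows a number of iterations linear in the number of relevant features. Below it, no removal policy is polynomial, and the number of iterations is $\exp(\tilde\Omega(n))$ once $bW\le m$. Removing all the slack features is exponential for every batch size.

The hard training sets are adversarial, so the fast convergence seen in practice must come from properties of real data. Theorem 2 does not cover arbitrary data-dependent initial sets, since such a set could already contain the solution. It remains open whether some policy achieves $\exp(\tilde O(nm/(bW)))$ iterations throughout the range $m\le bW\le nm$.
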